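# The Price of Noise Invariance: Sharp Rates for Smooth Parametric Counterfactual Cocycles under Rough, Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual cocycles can be estimated without a model for the latent noise, and Dance and Bloem-Reddy (2024) prove a $\sqrt n$-rate for parametric classes. When the noise law is rough and known, much faster rates are possible. We determine how much of this gain survives when the law is unknown. We consider a randomized experiment with a control arm, outcomes in $\mathbb R^p$, and any smooth, non-degenerate, finite-dimensional class of triangular monotone cocycles. The noise ranges over laws on a fixed ball with Hellinger exponent $s\in(0,2)$ and a sufficiently large class constant. Each of these laws gives the rate $n^{-1/s}$ when it is known. When it is unknown, the minimax rate is
$$n^{-\frac{p+2}{2(p+s)}},$$
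provided that $p\ge2$, or that $p=1$ and $s>1/2$. Thus the $\sqrt n$-rate can be improved on these classes, but by less than a factor $n^{1/p}$, even for a cocycle with one parameter. A single estimator that does not know $s$ attains the rate up to a factor $\sqrt{\log n}$.

## 1 Introduction

Deciding whether a treatment helped a particular unit requires a link between that unit's outcomes under different treatments. Structural causal models (SCMs) supply the link through a shared noise variable, $Y(x)=f_x(\xi)$. Fitting such a model by likelihood requires a distribution for $\xi$, and a poor choice can ruin the resulting counterfactuals.

Dance and Bloem-Reddy (2024) avoid this choice by estimating the *counterfactual cocycle* $T_{x,x'}=f_x\circ f_{x'}^{-1}$, which does not involve the noise law. Their kernel estimator, CMMD, is consistent without distributional assumptions. For regular parametric classes it converges at rate $n^{-1/2}$ (their Theorem 12). They also show that a cocycle never needs a larger transformation group than an SCM with a fixed base distribution (their Theorem 13).

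Their approach is motivated by irregular noise, such as laws with jumps, gaps or atoms. Such noise is also unusually informative. If $Y(1)=Y(0)+\theta$ and $Y(0)$ is known to be uniform on a ball, then $\theta$ can be estimated at rate $1/n$. This raises a question: how much of the information in rough noise can be used by a method that does not know the noise law?

### 1.1 Contributions

We measure roughness by the exponent $s$ with which squared Hellinger distance grows under small displacements. Write
$$\delta_n:=n^{-\frac{p+2}{2(p+s)}}=n^{-\frac12-\frac{2-s}{2(p+s)}}.$$

In Section 2 we state the model and review earlier guarantees. The cocycle class is smooth, triangular, finite-dimensional and non-degenerate throughout (Assumption 1).

In Section 3 we define classes of compactly supported noise with exponent $s\in(0,2)$. Every member gives the rate $n^{-1/s}$ when known (Proposition 2). If $p+2s>2$ and the class constant is large enough, no estimator beats $\delta_n$ uniformly over the class (Theorem 3).

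In Section 4 we attain $\delta_n$ by replacing the fixed kernel features of CMMD with test functions learned from the control arm (Theorem 5). In the range of Theorem 3 the two bounds match up to constants (Corollary 6). For shifts, we also show that the deterioration with $p$ comes from allowing dependent noise coordinates (Corollary 7). For $p=1$ and $s\le1/2$ our bounds do not match (Remark 4).

All proofs are in Appendix A.

## 2 Background and Limitations of Existing Guarantees

**Cocycle Models.** Treatments lie in a compact Euclidean set $\mathbb X$ containing a control level $x_0$. Let $\Theta$ and $B$ be the closed unit balls of $\mathbb R^d$ and $\mathbb R^p$. We consider cocycles
$$T_{\theta,x,x'}=f_{\theta,x}\circ f_{\theta,x'}^{-1},\qquad f_{\theta,x_0}=\mathrm{id},\qquad\theta\in\Theta.$$
With this normalization the noise is the control outcome, $\xi=Y(x_0)\sim P$.

We observe $n$ control outcomes $\xi^{(i)}\sim P$. Independently, we observe $n$ treated units $(X^{(i)},Y^{(i)})$, where $X$ has a fixed design law $P_X$ and $Y\mid X=x\sim(f_{\theta,x})_\#P$. Treatments may be discrete or continuous.

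**Assumption 1 (Cocycle Class).**

1. *Smoothness.* The maps $f_{\theta,x}(y)$ and $f^{-1}_{\theta,x}(y)$ are $C^3$ in $(\theta,y)$ near $\Theta\times\mathbb R^p$. They and their derivatives up to order three are continuous in $(\theta,x,y)$.
2. *Triangularity.* Each $f_{\theta,x}$ is a triangular monotone increasing (TMI) diffeomorphism of $\mathbb R^p$.
3. *Non-degeneracy.* For some $c_0>0$ and all $\theta,t\in\Theta$,
$$\mathbb E_X\sup_{\|y\|\le1/2}\|f_{\theta,X}(y)-f_{t,X}(y)\|^2\ge c_0\|\theta-t\|^2.$$

By parts 1 and 3, parameter error is equivalent to the counterfactual error in this display. The simplest instance is the *shift model*, where $d=p$, $x_0=0$, $X\equiv1$ and $f_{\theta,x}(y)=y+x\theta$. There $\theta$ is the treatment effect.

For a set $\mathcal P$ of noise laws, the minimax error is
$$R_n(\mathcal P):=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{\theta\in\Theta,\,P\in\mathcal P}\mathbb P\big(\|\hat\theta-\theta\|>r\big)\le\tfrac14\Big\}.$$
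An SCM with exactly the right base distribution corresponds to $\mathcal P=\{P\}$. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Known Noise.** Here rates are governed by Hellinger distance, including in non-regular models (Le Cam, 1973; Ibragimov and Has'minskii, 1981; Birgé, 1983).

**Unknown Regular Noise.** When Fisher information is finite, a two-sample shift can be estimated efficiently without knowing the shape of the noise (Stein, 1956; Beran, 1974; Bickel, 1982). Athey et al. (2023) develop this theory for parametric transformations between scalar potential outcomes. Learning the shape affects only second-order terms, which Dalalyan et al. (2006) compute for a shifted signal in white noise. The trade-off behind their second-order term reappears below, where it determines the leading rate.

**Unknown Rough Noise.** The closest work concerns the center of a symmetric law on the line. Kao et al. (2024) adapt to singularities at the boundary of the support. Gupta et al. (2023) attain an error governed by the Fisher information of a smoothed density. Compton and Valiant (2025) show that the two-point Hellinger benchmark is nearly attainable for symmetric log-concave mixtures, but not for all symmetric unimodal laws.

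It is therefore known that adaptation can fail. To our knowledge, the optimal rate for a given Hellinger exponent has not been determined, even for shifts. The next example shows that the question needs some limit on the fine structure of the noise.

**Example 1.** In the shift model, let $\mathcal D$ consist of the uniform laws on finite subsets of $B$ that have at least two points and distinct nonzero differences. If $P\in\mathcal D$ is known, any two distinct treated outcomes reveal $\theta$ exactly.

Nevertheless $R_n(\mathcal D)\ge cn^{-1/2}$. To see this, draw $100n^2$ atoms independently from a density $\rho$ on $B$ with finite Fisher information. With probability at least $0.98$, the $2n$ units select different atoms. The data are then distributed as if the noise law were $\rho$, and the usual two-point bound applies.

## 3 Limits of Noise-Invariant Estimation

### 3.1 Rough Noise Classes

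**Definition 1 (Hellinger Exponent).** For $0<s<2$ and $A\ge1$, let $\mathcal P_s(A)$ be the set of laws $P$ with a density supported in $B$ such that
$$H^2\big(P,P(\cdot-u)\big)\le A\|u\|^s\quad\text{for all }u\in\mathbb R^p,\tag{R}$$
$$\mathbb E_XH^2\big((f_{\theta,X})_\#P,(f_{t,X})_\#P\big)\ge A^{-1}\|\theta-t\|^s\quad\text{for all }\theta,t\in\Theta.\tag{S}$$

The regularity condition (R) limits fine structure. The sensitivity condition (S) says that the cocycle moves the rough features of the noise.

In the shift model, the two conditions together say that $H^2(P,P(\cdot-u))\asymp\|u\|^s$ for $\|u\|\le2$. The uniform law on $B$ has $s=1$, and the $\mathsf{Beta}(s,s)$ law has exponent $s$. Finite Fisher information corresponds to the excluded endpoint $s=2$.

**Proposition 2 (Rate with Known Noise).** *Under Assumption 1, $R_n(\{P\})\asymp n^{-1/s}$ uniformly over $P\in\mathcal P_s(A)$.*

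This is a consequence of the classical theory. It shows that all laws in the class are equally informative, up to constants, to someone who knows them.

### 3.2 The Lower Bound

**Theorem 3 (Lower Bound with Unknown Noise).** *Let Assumption 1 hold, and suppose that $0<s<2$ and $p+2s>2$. There are $A_0,c>0$ such that, for all $A\ge A_0$ and all large $n$,*
$$R_n(\mathcal P_s(A))\ge c\,\delta_n.$$
*The bound already holds over densities in $\mathcal P_s(A_0)$ that are continuous, uniformly bounded, and uniformly bounded away from zero on $\frac12B$.*

The intuition is as follows. At each scale $\ell$, spread the roughness over about $\ell^{-p}$ bumps with random signs. If the signs were known, this scale would contribute information of order $n\ell^{s-2}$. However, each bump has signal-to-noise ratio $n\ell^{p+s}$, and when this ratio is below one the information is discounted by the same factor. The usable information is thus
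$$n\ell^{s-2}\min\{1,n\ell^{p+s}\}.$$
When $p+2s>2$, this peaks at $\ell=n^{-1/(p+s)}$, where it equals $\delta_n^{-2}$.

Random-sign bumps go back to Ingster (1987), and cellwise comparisons of mixtures to Birgé and Massart (1995) and Robins et al. (2009). Here the construction must also satisfy (R) and (S) at every scale. We arrange this by giving each scale its own region, with volumes that decay slowly away from the critical scale.

**Remark 4.** For $p=1$, the same proof gives the lower bound $cn^{-1}(\log n)^{-3/2}$ when $s=1/2$, and $cn^{-2/(1+2s)}$ when $s<1/2$. Unknown noise therefore has a polynomial cost in these cases too. We do not determine their exact rates.

## 4 Cocycle Estimation at the Optimal Rate

### 4.1 Learning the Test Functions

The cocycle is correct when the imputed control outcome $f_{t,X}^{-1}(Y)$ has law $P$ given $X$. CMMD checks this kind of condition with fixed kernel features. We check it with estimated scores of the smoothed noise law, an idea that appears in Bickel (1982) and Gupta et al. (2023).

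Pair each treated unit with a control, and split the pairs into three equal folds. From now on $n$ denotes the fold size, which affects only constants.

**Fold 1: Test Functions.** Let $K(y)\propto\exp(-\sqrt{1+\|y\|^2})$ be a probability density, and put $K_h=h^{-p}K(\cdot/h)$. Define the $p\times d$ velocity matrix $V_t$ by
$$\partial_tf_{t,x}^{-1}(y)=V_t\big(x,f_{t,x}^{-1}(y)\big).$$
We multiply $V_t$ by a smooth, compactly supported cutoff in its second argument. The cutoff equals one on a ball containing $3B$ and all the sets $f_{t,x}^{-1}f_{\theta,x}(B)$. For each dyadic $h\in[1/n,1]$, set
$$\hat q_h=\frac1n\sum_iK_h(\cdot-\xi^{(i)}),\qquad m_h=K_h*\log\hat q_h,\qquad\psi_{h,t}(x,z)=V_t(x,z)^\top\nabla m_h(z).$$

**Fold 2: A Confidence Set.** Write $Z_t^{(i)}=f^{-1}_{t,X^{(i)}}(Y^{(i)})$ and
$$W^{(i)}_h(t)=\psi_{h,t}\big(X^{(i)},Z_t^{(i)}\big)-\psi_{h,t}\big(X^{(i)},\xi^{(i)}\big).$$
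Let $\mathcal C_n$ be the compact set of $t\in\Theta$ that pass two checks:

1. The maximum mean discrepancy (MMD) between the samples $\{(X^{(i)},Z^{(i)}_t)\}$ and $\{(X^{(i)},\xi^{(i)})\}$, under a fixed Gaussian kernel, is at most $n^{-1/4}$.
2. For every dyadic $h\in[1/n,1]$,
$$\Big\|\sum_iW^{(i)}_h(t)\Big\|^2\le2\log n\sum_i\big\|W_h^{(i)}(t)\big\|^2.$$

Let $\tilde\theta$ be the lexicographically first point of $\mathcal C_n$, or $0$ if the set is empty. Neither $s$ nor $A$ has been used.

**Fold 3: One Newton Step.** Given $L\ge1$, let $h_n$ be the smallest dyadic number that is at least $Ln^{-1/(p+s)}$. Using the third fold, set
$$\hat\theta=\tilde\theta-\hat\Gamma^{-1}\frac1n\sum_iW^{(i)}_{h_n}(\tilde\theta),\qquad\hat\Gamma=\frac1n\sum_i\big(D_z\psi_{h_n,\tilde\theta}\,V_{\tilde\theta}\big)\big(X^{(i)},Z^{(i)}_{\tilde\theta}\big).$$
If $\hat\Gamma$ is singular, put $\hat\theta=\tilde\theta$.

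### 4.2 Properties of the Estimator

**Theorem 5 (Upper Bound with Unknown Noise).** *Let Assumption 1 hold, with any $p\ge1$. Fix $0<s<2$ and $A\ge1$.*

1. *$\mathbb P(\theta\in\mathcal C_n)\to1$, uniformly over $\theta\in\Theta$ and all noise laws on $B$.*
2. *$\|\tilde\theta-\theta\|=O_P(\delta_n\sqrt{\log n})$, uniformly over $\Theta\times\mathcal P_s(A)$.*
3. *For each $\eta>0$ there are $L$ and $C$ such that $\mathbb P(\|\hat\theta-\theta\|>C\delta_n)\le\eta$ on $\Theta\times\mathcal P_s(A)$, for all large $n$.*

At the true parameter each $W_h^{(i)}$ is symmetric, however poorly the score has been estimated. Badly chosen bandwidths therefore introduce no bias, and all bandwidths can be used at once. Each informative bandwidth locates $\theta$ well enough for the next finer one to apply.

Combining Theorems 3 and 5 gives the main conclusion.

**Corollary 6 (Price of Noise Invariance).** *Under Assumption 1, if $0<s<2$, $p+2s>2$ and $A\ge A_0$, then*
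$$R_n(\mathcal P_s(A))\asymp n^{-\frac{p+2}{2(p+s)}},\qquad\frac{R_n(\mathcal P_s(A))}{\sup_{P\in\mathcal P_s(A)}R_n(\{P\})}\asymp n^{\frac{p(2-s)}{2s(p+s)}}.$$

For $s=1$, the exponent of uniform noise, the rates are as follows.

| Outcome dimension | Known noise | Unknown noise |
|---|---|---|
| $p=1$ | $n^{-1}$ | $n^{-3/4}$ |
| $p=2$ | $n^{-1}$ | $n^{-2/3}$ |
| $p=10$ | $n^{-1}$ | $n^{-6/11}$ |

These are worst-case statements, and individual laws can be easier. The exponent depends on neither $d$ nor the transformation group, so choosing a simpler cocycle class does not improve it.

Cocycle models also allow arbitrary dependence between the noise coordinates. This freedom has a polynomial cost of its own.

**Corollary 7 (Price of Dependent Noise).** *In the shift model, let $\mathcal P_s^\otimes(A)$ be the set of product laws in $\mathcal P_s(A)$, where $0<s<2$. Then $R_n(\mathcal P_s^\otimes(A))\le Cn^{-3/(2+2s)}$ for large $n$. For $p\ge2$ and $A\ge A_0$, this is polynomially smaller than $R_n(\mathcal P_s(A))$.*

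## 5 Conclusion

For smooth parametric triangular cocycles with multivariate outcomes, we have found the minimax rate under bounded noise with a given Hellinger exponent. It lies strictly between the $\sqrt n$-guarantee for CMMD and the rate of an SCM with the correct base distribution. Its exponent tends to $1/2$ as the outcome dimension grows.

The exact rate for $p=1$ and $s\le1/2$ remains open. Our results do not cover unbounded noise, designs without a control arm, or overparameterized flows. We also make no claim that $\mathcal C_n$ can be computed efficiently.

## Appendix A. Proofs

Constants $c,C>0$ may change between lines. They depend only on the cocycle class, $P_X$, $s$ and, outside the proof of Theorem 3, on $A$.

For a true parameter $\theta$, put $g_{t,x}=f_{t,x}^{-1}\circ f_{\theta,x}$. By smoothness,
$$\|g_{t,x}^{\pm1}-\mathrm{id}\|_{C^1(2B)}\le C\|t-\theta\|.\tag{1}$$
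Let $Q_t$ be the law of $(X,g_{t,X}(\xi))$, with $\xi\sim P$ independent of $X$. Then $Q_\theta=P_X\otimes P$, and the left side of (S) equals $H^2(Q_t,Q_\theta)$.

We use two compactness facts. The law $Q_t$ is weakly continuous in $(P,\theta,t)$. The laws on $B$ that satisfy (R) with a given constant form a Hellinger-compact set, by the Kolmogorov–Riesz theorem applied to their root densities.

### A.1 Proofs for Section 3

For a diffeomorphism $g$, define the $L^2$-isometry $U_gr=(r\circ g)|\det Dg|^{1/2}$. If $P$ has density $r^2$, then $H(g_\#P,P)=\|U_gr-r\|_2$.

**Lemma 8.** *Let $g$ be a $C^1$ diffeomorphism of $\mathbb R^p$ with $\|g-\mathrm{id}\|_{C^1(2B)}\le\tau$, where $\tau$ is sufficiently small.*

*(a) If $r$ is Lipschitz and supported in $\frac32B$, then $\|U_gr-r\|_2\le C\tau(\|r\|_2+\|\nabla r\|_2)$.*

*(b) If $P$ has a density supported in $B$ and satisfies (R), then $H(g_\#P,P)\le C\tau^{s/2}$.*

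**Proof.** For $z\in\frac32B$, the map $y\mapsto z+y-g(y)$ is a contraction of $2B$. Hence $g^{-1}(\frac32B)\subset2B$, and we need only integrate over $2B$.

On $2B$, the maps $g_\lambda=\mathrm{id}+\lambda(g-\mathrm{id})$ with $0\le\lambda\le1$ are injective and have Jacobian determinant $1+O(\tau)$. Part (a) follows by changing variables in the bound
$$|r\circ g-r|\le\tau\int_0^1\|\nabla r\circ g_\lambda\|\,d\lambda.$$

For (b), let $r$ be the root density and put $r_\tau=r*\chi_\tau$, where $\chi_\tau$ is a smooth mollifier of radius $\tau$. Since $\int\nabla\chi_\tau=0$, condition (R) gives
$$\|r-r_\tau\|_2\le C\tau^{s/2},\qquad\|\nabla r_\tau\|_2\le C\tau^{s/2-1}.$$
Now apply (a) to $r_\tau$ and use that $U_g$ is an isometry. ∎

**Proof of Proposition 2.** Lemma 8, (1) and (S) give
$$c\|t-\theta\|^s\le H^2(Q_t,Q_\theta)\le C\|t-\theta\|^s.\tag{2}$$
The middle term is also the squared Hellinger distance between the laws of $(X,Y)$ under $\theta$ and $t$. Comparing two parameters at distance $cn^{-1/s}$ proves the lower bound.

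For the upper bound we use the following result (Le Cam, 1973; Birgé, 1983). Suppose every Hellinger ball of an i.i.d. model can be covered by at most $N$ balls of half its radius. Then some estimator has expected squared Hellinger error at most $C(N)/n$. By (2) the covering condition holds, and this error bound gives $\|\hat\theta-\theta\|=O_P(n^{-1/s})$. ∎

The next lemma quantifies the information lost to an unknown sign. We write $\mathsf{Poi}(\Lambda)$ for the law of a Poisson process with intensity $\Lambda$. Recall that $H^2(\mathsf{Poi}(\Lambda),\mathsf{Poi}(\Lambda'))\le H^2(\Lambda,\Lambda')$.

**Lemma 9.** *Let $\Lambda$ be a measure with finite mass $|\Lambda|$. Let $u,w$ have zero $\Lambda$-integral and satisfy $|u|,|w|\le a\le\frac12$. Put $\kappa=a^2|\Lambda|$ and*
$$\mathsf M_u=\tfrac12\mathsf{Poi}((1+u)\Lambda)+\tfrac12\mathsf{Poi}((1-u)\Lambda).$$
*Then $H^2(\mathsf M_u,\mathsf M_w)\le C\min\{1,\kappa\}\|u-w\|^2_{L^2(\Lambda)}$.*

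**Proof.** Convexity of $H^2$ gives the bound $\|u-w\|^2$, so we may assume $\kappa\le1$.

Let $z_1,\dots,z_N$ be the points of the process, and put $\zeta=(1-a^2)^{-1/2}\le1+a^2$. The density of $\mathsf M_u$ with respect to $\mathsf{Poi}(\Lambda)$ is
$$L_u=\tfrac12\prod_i(1+u(z_i))+\tfrac12\prod_i(1-u(z_i))\ge\zeta^{-N},$$
by the arithmetic–geometric mean inequality. The formula $\mathbb E\prod_i\varphi(z_i)=\exp\int(\varphi-1)\,d\Lambda$ gives
$$\mathbb E[\zeta^NL_uL_w]=e^{(\zeta-1)|\Lambda|}\cosh(\zeta\langle u,w\rangle).$$
Expanding the hyperbolic cosines, we obtain
$$H^2(\mathsf M_u,\mathsf M_w)\le\mathbb E\frac{(L_u-L_w)^2}{L_u}\le e^\kappa\sum_{k=2,4,\dots}\frac{\zeta^k}{k!}\|u^{\otimes k}-w^{\otimes k}\|^2.$$
Since $\|u\|^2,\|w\|^2\le\kappa$, telescoping gives $\|u^{\otimes k}-w^{\otimes k}\|^2\le k^2\kappa^{k-1}\|u-w\|^2$. Summing over $k$ proves the claim. ∎

**Proof of Theorem 3 and Remark 4.**

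*Step 1: Construction.* Fix a density $\rho$ supported in $B$ such that $\sqrt\rho$ is Lipschitz on $\mathbb R^p$ and $\rho=\rho_0>0$ on $\frac34B$.

Write $\tau=\|t-\theta\|$ and $\Delta_x=g_{t,x}-\mathrm{id}$. By non-degeneracy and (1), the set of $x$ with $\sup_{B/2}\|\Delta_x\|\ge c\tau$ has $P_X$-probability at least $c$. Call these values of $x$ *active*.

Take a dyadic grid of small fixed side $\ell_\circ$, and call its cubes that meet $\frac12B$ *boxes*. We choose $\ell_\circ$ so that all boxes lie in $\frac58B$. Since $\Delta_x$ is $C\tau$-Lipschitz, we can also ensure that each active $x$ has a box throughout which $\|\Delta_x\|\ge c\tau$.

Let $j_*$ be a positive integer, to be chosen later. No constant below depends on it. For $j\ge1$, put
$$\ell_j=2^{-j},\qquad v_j=j^{-2}+(1+|j-j_*|)^{-2},\qquad N_j=\big\lfloor\tfrac14v_j(\ell_\circ/\ell_j)^p\big\rfloor.$$
Since $v_j\ge j^{-2}$, there is a fixed $j_0$ such that $\ell_j\le\ell_\circ$ and $N_j\asymp v_j\ell_j^{-p}$ for all $j\ge j_0$.

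In each box, choose $N_j$ dyadic *cells* of side $\ell_j$ for every $j\ge j_0$, with all cells disjoint. This can be done greedily in increasing $j$, because $\sum_jv_j<4$.

Fix a smooth function $\phi\ne0$ supported in $[-\frac14,\frac14]^p$, with $|\phi|\le1$ and $\int\phi=0$. For a level-$j$ cell $E$ with center $z_E$, set
$$\phi_E(y)=a_j\,\phi\big((y-z_E)/\ell_j\big),\qquad a_j=\beta(\ell_j^s/v_j)^{1/2}.$$
Since $a_j\le\beta j2^{-js/2}$, we can fix $\beta>0$ so that $a_j\le\rho_0/8$ for all $j$. For signs $\omega=(\omega_E)$, define
$$\pi_\omega=\rho+\sum_E\omega_E\phi_E.$$
This is a continuous, uniformly bounded probability density, and it is at least $\rho_0/2$ on $\frac12B$.

*Step 2: Condition (R).* Since the cells are disjoint, $\sqrt{\pi_\omega}=\sqrt\rho+\sum_jG_j$, where $G_j$ is supported on the level-$j$ cells. As $N_ja_j^2\ell_j^p\asymp\ell_j^s$, we have
$$\|G_j\|_2\le C\ell_j^{s/2},\qquad\|\nabla G_j\|_2\le C\ell_j^{s/2-1}.$$
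For $\|u\|\le1$, it follows that
$$H(\pi_\omega,\pi_\omega(\cdot-u))\le C\|u\|+C\sum_j\ell_j^{s/2}\min\{1,\|u\|/\ell_j\}\le C\|u\|^{s/2}.$$
The last step uses $0<s<2$. For $\|u\|>1$ the bound is trivial.

*Step 3: Condition (S).* First suppose that $\tau\le\tau_0$, a small constant. Choose $j$ with $L_1\tau\le\ell_j<2L_1\tau$, where $L_1$ is a large constant. Fix an active $x$ and a level-$j$ cell $E$ in its box.

Let $E'$ be the concentric cube of side $\frac34\ell_j$. By (1), $g_{t,x}(E')\subset E$. On $E'$, Taylor's formula gives
$$\pi_\omega\circ g_{t,x}-\pi_\omega=\omega_E\nabla\phi_E^\top\Delta_x(z_E)+O\Big(a_j\frac\tau{\ell_j}\Big(\ell_j+\frac1{L_1}\Big)\Big).$$
The matrix $\int\nabla\phi\nabla\phi^\top$ is positive definite, so the first term has $L^2(E')$-norm at least $ca_j\ell_j^{p/2}\tau/\ell_j$. It dominates the remainder once $L_1$ is large and $\tau_0$ is small.

Sum over the $N_j$ cells in the box, and use $\det Dg_{t,x}=1+O(\tau)$. This gives
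$$\big\|(\pi_\omega\circ g_{t,x})\det Dg_{t,x}-\pi_\omega\big\|_{L^2(B)}\ge c\tau^{s/2}-C\tau\ge c\tau^{s/2},$$
after decreasing $\tau_0$. Both densities are bounded on $B$, so their Hellinger distance is also at least $c\tau^{s/2}$. Integrating over the active $x$ proves (S) for $\tau\le\tau_0$.

For $\tau\ge\tau_0$, we claim that $H(Q_t,Q_\theta)$ is bounded below uniformly in $\omega,j_*,\theta,t$. Otherwise, Step 2 and compactness give a limit law $P$ and parameters $t\ne\theta$ with $Q_t=Q_\theta$. The density of $P$ is at least $\rho_0/2$ on $\frac12B$, and the TMI map $g_{t,x}$ preserves $P$ for almost every $x$.

A TMI map that preserves an absolutely continuous law is the identity almost surely (Bogachev et al., 2005; see also Dance and Bloem-Reddy, 2024, Theorem 6). Thus $g_{t,x}=\mathrm{id}$ on $\frac12B$ for almost every $x$, which contradicts non-degeneracy.

Hence all the laws $\pi_\omega$ lie in $\mathcal P_s(A_0)$ for one constant $A_0$.

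*Step 4: Comparison of two mixtures.* Draw the signs independently and uniformly. We compare $\theta_0=0$ with a parameter $\theta_1$ of small norm $\delta$.

Replace the two samples by Poisson processes with mean size $2n$. With probability tending to one, each contains at least $n$ points. It therefore suffices to make the Hellinger distance between the two resulting mixtures at most $\frac14$. Indeed, an estimator that errs by less than $\delta/2$ with probability at least $\frac34$ would give a test whose two error probabilities sum to at most $\frac12+o(1)$. Total variation is at most Hellinger distance, so no such test exists, and $R_n\ge\delta/2$.

Apply $f_{\theta_0,x}^{-1}$ to the treated outcomes, and put $g_x=f_{\theta_0,x}^{-1}\circ f_{\theta_1,x}$. Given $x$, the treated outcomes now have density $\pi_\omega$ under $\theta_0$, and $(g_x)_\#\pi_\omega$ under $\theta_1$.

To each cell $E$ attach the space $E\sqcup(\mathbb X\times E)$, which holds its control and treated points. Equip it with $\Lambda=2n\rho_0(\mathrm{Leb}\oplus P_X\otimes\mathrm{Leb})$. For a level-$j$ cell we apply Lemma 9 with $a=2a_j/\rho_0$. The resulting value $\kappa_j$ satisfies
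$$\kappa_j\asymp n\ell_j^{p+s}/v_j,\qquad N_j\kappa_j\asymp n\ell_j^s.$$
We make three comparisons.

(i) *Delete the bumps with $\ell_j<L_1\delta$ from both mixtures.* Under $\theta_0$ the mixture is a product over the cells and their complement, and $H^2$ is subadditive over products. By Lemma 9 with $w=0$, the deletion costs at most
$$C\sum_{\ell_j<L_1\delta}N_j\kappa_j\min\{1,\kappa_j\}$$
in squared Hellinger distance. The cost under $\theta_1$ is the same, because we can first apply the bijection $(x,y)\mapsto(x,g_x^{-1}y)$ to the treated points.

(ii) *Under $\theta_1$, replace the background $(g_x)_\#\rho$ by $\rho$.* For each retained bump, the signed density $(g_x)_\#\phi_E$ is supported in $E$, has integral zero, and is bounded by $2a_j$. On the cells, the densities before and after the replacement are therefore bounded below and differ by $O(\delta)$. Off the cells, Lemma 8(a) applies to $\sqrt\rho$. By convexity, the replacement costs at most $Cn\delta^2$.

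(iii) *Compare the remaining mixtures.* Both are now products over the same retained cells, and they agree outside those cells. In cell $E$, apply Lemma 9 with
$$u=(\phi_E,\phi_E)/\rho_0,\qquad w=(\phi_E,(g_x)_\#\phi_E)/\rho_0.$$
By (1), $|u-w|\le Ca_j\delta/\ell_j$. The cost is thus at most
$$C\sum_{\ell_j\ge L_1\delta}N_j\kappa_j\min\{1,\kappa_j\}(\delta/\ell_j)^2.$$

By the triangle inequality, the squared Hellinger distance between the original mixtures is at most
$$Cn\delta^2+C\sum_{j\ge j_0}n\ell_j^s\,\min\big\{1,\ n\ell_j^{p+s}(1+|j-j_*|)^2\big\}\,\min\big\{1,\ \delta^2/\ell_j^2\big\}.\tag{3}$$

*Step 5: Choice of scale.* Suppose $p+2s>2$, and choose $\ell_{j_*}\asymp n^{-1/(p+s)}$. The sum in (3) is at most
$$n\delta^2\sum_{j\le j_*}\ell_j^{s-2}+n^2\delta^2\sum_{j>j_*}\ell_j^{p+2s-2}(1+j-j_*)^2\le Cn\delta^2\ell_{j_*}^{s-2}\le C(\delta/\delta_n)^2.$$
Also $n\delta_n^2\to0$. Taking $\delta=c\delta_n$ with $c$ small proves Theorem 3.

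If $p=1$ and $s=1/2$, the same choice of $j_*$ bounds (3) by $Cn^2\delta^2\log^3(1/\delta)$. If $p=1$ and $s<1/2$, choosing $\ell_{j_*}\asymp\delta$ bounds it by $Cn\delta^2+Cn^2\delta^{1+2s}$. These two bounds prove Remark 4. ∎

### A.2 Proofs for Section 4

Fix $P\in\mathcal P_s(A)$ and $h\le1$, and drop the subscript $h$. Put
$$q=P*K_h,\qquad b_k=\nabla^kq/q,\qquad\hat b_k=\nabla^k\hat q/\hat q.$$
The kernel satisfies $\|\nabla^kK\|\le CK$ for $k=1,2$. Hence $b_k$, $\hat b_k$, $\nabla^k\log\hat q$ and $\nabla^km$ are all bounded by $Ch^{-k}$. In particular,
$$\|\psi_t\|_\infty\le Ch^{-1},\qquad\|D_z\psi_t\|_\infty\le Ch^{-2}.\tag{4}$$

**Lemma 10 (Information after Smoothing).** *We have $\|b_k\|_{L^2(q)}\le Ch^{s/2-k}$ for $k=1,2$. Moreover, for all sufficiently small $h$,*
$$\mathcal I:=\mathbb E_X\int V_\theta^\top b_1b_1^\top V_\theta\,q\ \succeq\ ch^{s-2}I_d.$$

**Proof.** Let $r$ be the root density of $P$. Since $\int\nabla^kK_h=0$,
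$$\nabla^kq(y)=\iint\nabla^kK_h(u)K_h(w)\big[r(y-u)^2-r(y-w)^2\big]\,du\,dw.$$
By the Cauchy–Schwarz inequality,
$$\|\nabla^kq(y)\|^2\le Ch^{-2k}q(y)\iint K_h(u)K_h(w)\big[r(y-u)-r(y-w)\big]^2\,du\,dw.$$
Dividing by $q(y)$, integrating, and applying (R) proves the first claim.

For the second, fix a unit vector $e$. Changing its sign if necessary, assume $\langle e,\theta\rangle\le0$. For small $\lambda>0$, the projection $t$ of $\theta+\lambda e$ onto $\Theta$ then equals $\theta+\lambda e+O(\lambda^2)$.

For each $x$, let $\Phi_\lambda$ be the flow of the field $v=V_\theta(x,\cdot)e$. Both $\Phi_\lambda$ and $g_{t,x}$ equal $\mathrm{id}+\lambda v+O(\lambda^2)$ in $C^1(3B)$. Applying Lemma 8(b) to $\Phi_{-\lambda}\circ g_{t,x}$ gives
$$H\big((g_{t,x})_\#P,(\Phi_\lambda)_\#P\big)\le C\lambda^s.$$
Next, the derivative of $U_{\Phi_\lambda}\sqrt q$ in $\lambda$ is $U_{\Phi_\lambda}(v^\top\nabla\sqrt q+\frac12\sqrt q\operatorname{div}v)$. Therefore
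$$H\big((\Phi_\lambda)_\#q,q\big)\le\tfrac\lambda2\|v^\top b_1\|_{L^2(q)}+C\lambda.$$
Finally, convexity and (R) give $H(P,q)\le Ch^{s/2}$.

Combine these three bounds, take the $L^2(P_X)$-norm, and use (S). We obtain
$$c\lambda^{s/2}\le\tfrac\lambda2(e^\top\mathcal Ie)^{1/2}+C(h^{s/2}+\lambda+\lambda^s).$$
Take $\lambda$ to be a large fixed multiple of $h$. Since $0<s<2$, the last term is at most half the left side when $h$ is small. The claim follows. ∎

For $\varepsilon\in(0,1)$, let $\mathcal E_h$ be the event, determined by the first fold, that
$$\sum_{k=0}^2h^{2k}\int\frac{\|\nabla^k(\hat q-q)\|^2}{q}\le\varepsilon^2h^s.$$
The variance of $h^k\nabla^k\hat q(y)$ is at most $Cn^{-1}q(y)\sup_{z\in B}K_h(y-z)$. This supremum has integral at most $Ch^{-p}$ in $y$. By Markov's inequality,
$$\mathbb P(\mathcal E_h^c)\le\frac C{\varepsilon^2nh^{p+s}}.\tag{5}$$
Define the slope matrix
$$\Gamma(t,u)=\partial_u\int\psi_t\,dQ_u=\int D_z\psi_t\,V_u\,dQ_u.$$

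**Lemma 11 (Slope and Variance).** *There are constants $\varepsilon,\gamma,h_0\in(0,1)$ with the following property. Suppose that $h\le h_0$, that $\mathcal E_h$ holds, and that $t,u\in\Theta$ lie within distance $\tau\le\gamma h$ of $\theta$. Then:*

*(a) $\|\psi_t\|_{L^2(Q_u)}\le Ch^{s/2-1}$ and $\|D_z\psi_t\|_{L^2(Q_u)}\le Ch^{s/2-2}$;*

*(b) $\|\Gamma(t,u)-\Gamma(\theta,\theta)\|\le C(\tau/h)^{s/2}h^{s-2}$;*

*(c) $e^\top\Gamma(t,u)e\le-ch^{s-2}$ for every unit vector $e$.*

**Proof.** The identity $q(\hat b_k-b_k)=\nabla^k(\hat q-q)-\hat b_k(\hat q-q)$ shows that, on $\mathcal E_h$,
$$\|\hat b_k-b_k\|_{L^2(q)}\le C\varepsilon h^{s/2-k}.\tag{6}$$
We have $\nabla\log\hat q=\hat b_1$ and $\nabla^2\log\hat q=\hat b_2-\hat b_1\hat b_1^\top$. Jensen's inequality, (6) and Lemma 10 therefore give, for $k=1,2$,
$$\|\nabla^km\|_{L^2(P)}\le\|\nabla^k\log\hat q\|_{L^2(q)}\le Ch^{s/2-k}.\tag{7}$$

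For any two laws $Q,Q'$ at Hellinger distance $H$, and any bounded $\varphi$,
$$\|\varphi\|_{L^2(Q')}\le\|\varphi\|_{L^2(Q)}+H\|\varphi\|_\infty,\qquad\Big\|\int\varphi\,d(Q'-Q)\Big\|\le2H\|\varphi\|_{L^2(Q)}+H^2\|\varphi\|_\infty.$$
We use these with $Q=Q_\theta$ and $Q'=Q_u$, for which (2) gives $H\le C\tau^{s/2}$. The first inequality, with (4) and (7), proves (a).

By the second inequality, replacing $Q_u$ by $Q_\theta$ in $\Gamma(t,u)$ costs at most $C(\tau^{s/2}h^{s/2-2}+\tau^sh^{-2})$. By (7), then replacing $V_t$ and $V_u$ by $V_\theta$ costs at most $C\tau h^{s/2-2}$. Since $\tau\le h\le1$, this proves (b).

For (c), write $V=V_\theta(X,\cdot)$. Then
$$\begin{aligned}\Gamma(\theta,\theta)&=\mathbb E_X\iint V(z)^\top\nabla^2\log\hat q(y)\,V(z)\,K_h(y-z)\,dy\,dP(z)+O(h^{s/2-1})\\&=\mathbb E_X\int V^\top(\nabla^2\log\hat q)\,V\,q+O(h^{s/2-1})\\&=-\mathbb E_X\int V^\top\hat b_1b_1^\top V\,q+O(h^{s/2-1})\\&=-\mathcal I+O(\varepsilon h^{s-2}+h^{s/2-1}).\end{aligned}$$
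The first line drops the term in which the derivative falls on $V$. The second replaces $V(z)$ by $V(y)$, using the Lipschitz property of $V$ and Cauchy–Schwarz. The third integrates by parts. In each case (7) bounds the error. The last line uses (6) and Lemma 10.

Since $s<2$, we have $h^{s/2-1}=o(h^{s-2})$. Lemma 10 and (b) now give (c) when $\varepsilon,\gamma,h_0$ are small enough. ∎

**Proof of Theorem 5.**

*Part 1.* Condition on the first fold. For any noise law, the vectors $W_h^{(i)}(\theta)$ are independent and symmetric. Apply Hoeffding's inequality to the signs of each coordinate, conditionally on the absolute values. A union bound shows that the second check fails at $\theta$ with probability at most $2d(1+\log_2n)/n$.

The squared MMD at $\theta$ has mean at most $4/n$. Hence the first check fails with probability at most $4n^{-1/2}$.

*Part 2.* We may take $h_0$ dyadic. By (5), the events $\mathcal E_h$ hold for all dyadic $h\in[h_n,h_0]$ except with probability $CL^{-p-s}$. This probability can be made arbitrarily small, because $L$ plays no role in the definition of $\tilde\theta$. Fix $L$ and condition on such a first fold. Constants may now depend on $L$.

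We first localize $\mathcal C_n$. The population MMD between $Q_t$ and $Q_\theta$ is continuous in $(P,\theta,t)$, and by (S) it is positive when $t\ne\theta$. The class $\mathcal P_s(A)$ is closed, hence compact. The population MMD is therefore uniformly bounded below on $\|t-\theta\|\ge\gamma h_0$.

The empirical MMD has error $O_P(n^{-1/2})$ at each $t$. Both versions are uniformly Lipschitz in $t$, so the convergence is uniform in $t$. With probability tending to one, the first check thus forces
$$\sup_{t\in\mathcal C_n}\|t-\theta\|\le\gamma h_0.\tag{8}$$

Next, $W_h^{(i)}(t)$ is bounded by $C/h$ and is $Ch^{-2}$-Lipschitz in $t$. Put $\sigma^2=\mathbb E\|W_h^{(1)}(t)\|^2$. Apply Bernstein's inequality on an $n^{-4}$-net of $\Theta$. With probability tending to one, simultaneously for all $t$ and all dyadic $h\in[1/n,1]$,
$$\Big\|\frac1n\sum_iW_h^{(i)}(t)-\mathbb EW_h^{(1)}(t)\Big\|\le C\Big(\sigma\sqrt{\frac{\log n}n}+\frac{\log n}{nh}\Big),$$
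$$\frac1n\sum_i\|W_h^{(i)}(t)\|^2\le C\Big(\sigma^2+\frac{\log n}{nh^2}\Big).$$

Now let $h\in[h_n,h_0]$ be dyadic, and let $t\in\mathcal C_n$ satisfy $\|t-\theta\|\le\gamma h$. Lemma 11(a) gives $\sigma\le Ch^{s/2-1}$. Also $nh^s\ge n^{p/(p+s)}\gg\log n$. The second check and the two Bernstein bounds therefore imply
$$\|\mathbb EW_h^{(1)}(t)\|\le Ch^{s/2-1}\sqrt{\log n/n}.$$
On the other hand,
$$\mathbb EW_h^{(1)}(t)=\int_0^1\Gamma\big(t,\theta+\lambda(t-\theta)\big)\,d\lambda\ (t-\theta),\tag{9}$$
and by Lemma 11(c) this has norm at least $ch^{s-2}\|t-\theta\|$. Hence, for large $n$,
$$\|t-\theta\|\le Ch^{1-s/2}\sqrt{\log n/n}\le\gamma h/2.$$

Starting from (8), we can thus halve $h$ repeatedly until $h=h_n$. Since $h_n^{1-s/2}n^{-1/2}\asymp\delta_n$, every point of $\mathcal C_n$ lies within $C\delta_n\sqrt{\log n}$ of $\theta$. By Part 1, the set is nonempty with probability tending to one.

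*Part 3.* Choose $L$ so that the events of Part 2 hold with probability at least $1-\eta/2$ for large $n$. Condition on the first two folds and on these events. Put $h=h_n$, $\tau=\|\tilde\theta-\theta\|$ and $\Gamma_0=\Gamma(\theta,\theta)$.

We have $\tau/h\le Ch^{p/2}\sqrt{\log n}$ and $(nh^s)^{-1/2}\le Ch^{p/2}$, and both decay polynomially in $n$. By (9), Lemma 11(a,b) and Chebyshev's inequality, there is $\alpha>0$ such that
$$\frac1n\sum_iW_h^{(i)}(\tilde\theta)=\big(\Gamma_0+O(n^{-\alpha}h^{s-2})\big)(\tilde\theta-\theta)+O_P\big(h^{s/2-1}n^{-1/2}\big),$$
$$\hat\Gamma=\Gamma_0+O_P(n^{-\alpha}h^{s-2}).$$
Lemma 11(c) gives $\|\Gamma_0^{-1}\|\le Ch^{2-s}$. Consequently
$$\|\hat\theta-\theta\|=O_P\big(n^{-\alpha}\tau+h^{1-s/2}n^{-1/2}\big)=O_P(\delta_n),$$
uniformly in $(\theta,P)$. ∎

**Proof of Corollary 7.** Restrict (R) and (S) to displacements along one coordinate axis. For a product law, this shows that each marginal belongs to the class $\mathcal P_s(A)$ of the scalar shift model. Apply Part 3 of Theorem 5 to each coordinate with $\eta=1/(4p)$.

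The comparison follows from Theorem 3, because $\frac3{2+2s}>\frac{p+2}{2(p+s)}$ when $p\ge2$ and $s<2$. ∎
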